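# Stiff Barriers without Fast Sampling: The Role of Constraint Independence in the Dual Cost–Constraint Projection

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Dual Cost–Constraint projection (DCC) of Hu and Haddadin enforces inequality constraints through a stiff quadratic barrier and is meant to be evaluated once per sample. Standard descent estimates justify this only if the sampling rate grows in proportion to the stiffness $\gamma$. Here we ask whether one sampling rate can serve every stiffness. We treat time-invariant problems with affine constraints and a strongly convex cost with bounded Hessian, started on the equality constraints. For first-order actuator dynamics, the sampled loop is then Newton's method with a constant damping factor $\alpha$.

If the inequality constraints are linearly independent, an explicit $\alpha$, independent of $\gamma$ and of the dimension, gives global convergence with a time constant of $O(\ln^2\gamma)$ samples. For quadratic costs, $\alpha<1/(1+2\kappa)$ suffices, where $\kappa$ is the condition number of the constraints in the metric of the cost. The order $1/\kappa$ is sharp. A problem-dependent $\alpha$, still independent of $\gamma$, exists on every polytope whose active constraints are independent at each point.

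Without independence the conclusion can fail. On one explicit three-dimensional quadratic program, for every $\alpha\in(0,1)$ and all large $\gamma$, an open cone of initial states is trapped forever near a non-optimal vertex.

## 1 Introduction

A feedback law that replaces an optimizer must work at the sampling rate the hardware provides. Hu and Haddadin [1] introduced DCC as such a law and based its real-time budget on one evaluation per sample. Their stability analysis of the closed loop is in continuous time. They recommend a barrier so stiff that the norm of the Hessian jumps by a factor of a thousand or more when a constraint becomes violated. The flow responds to this jump at once, whereas the sampled loop first overshoots.

On the problems considered here, sampled DCC is a generalized Newton method with a constant step. For piecewise quadratic functions, this method converges globally when it has a line search [2, 3]. Recent global rates for semismooth Newton methods use adaptive regularization and acceptance tests [4]. Without such safeguards, full steps converge under M-matrix or maximum-principle assumptions [5, 6], but they can cycle in general [7, 8].

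For a constant step and a general cost, the guarantees known to us come from descent estimates. The affine-invariant version of Karimireddy, Stich and Jaggi [9] allows the step $1/c$ and gives the contraction factor $1-c^{-2}$, where $c$ bounds the ratio of Hessians. For a barrier of stiffness $\gamma$, this reasoning gives a step of order $1/\gamma$ and a time constant of order $\gamma^2$.

Here we ask: **must the sampling rate of DCC grow with the stiffness of its barrier?** Under linear independence it need not. The admissible step improves from order $1/\gamma$ to a constant, and the time constant improves from order $\gamma^2$ to order $\ln^2\gamma$. No sign structure or strict complementarity is required. At a degenerate vertex, however, the classical restriction $\alpha=O(1/\gamma)$ can be necessary. Unlike the full-step cycles of [7, 8], this failure occurs on a single problem for arbitrarily small steps.

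## 2 Results

### 2.1 Problem class

We minimize a strongly convex cost $\sigma$, with gradient $q$ and bounded Hessian $Q$, subject to $g(x)=Gx-b\le0$. In the form implemented in [1], with barrier parameters $p_1=\infty$ and $\gamma=p_2^2$, the augmented cost is

$$\rho(x)=\sigma(x)+\tfrac{\gamma}{2}|v(x)|^2,\qquad v=\max(g,0).$$

Its minimizer is denoted by $x_\gamma$. Let $D(x)$ be the diagonal $0$–$1$ matrix that marks the violated constraints. *Sampled DCC* is

$$x_{k+1}=x_k+\alpha\,\eta(x_k),\qquad \eta=-R^{-1}r,\quad r=q+\gamma G^{\mathsf T}v,\quad R=Q+\gamma G^{\mathsf T}DG. \tag{1}$$

The factor $\alpha\in(0,1)$ is approximately the controller gain times the sampling interval (Section 4.1). The iteration is invariant under affine changes of coordinates, so we normalize $I\preceq Q(x)\preceq\nu I$. Quadratic costs have $\nu=1$.

### 2.2 Independent constraints decouple sampling from stiffness

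Suppose that $G$ has independent rows, and let $\kappa$ be the condition number of $GG^{\mathsf T}$. For a quadratic cost in its original coordinates, this is the condition number of $GQ^{-1}G^{\mathsf T}$. Our *main result* (Theorem 1) is that

$$\alpha<\frac{1}{\nu+2(2\nu-1)^2\kappa} \tag{2}$$

implies $x_k\to x_\gamma$ for every initial state and every $\gamma>0$. Moreover,

$$|x_k-x_\gamma|\le c_0\,(\ln\gamma)^2\exp\!\Big(-\frac{k}{c\,(\ln\gamma)^2}\Big)\qquad(\gamma\ge2), \tag{3}$$

with $c_0$ and $c$ independent of $\gamma$.

Boxes and simplices have more constraints than variables, so they need a separate argument. Theorem 2 covers every polytope whose active constraints are independent at each of its points. The same conclusions hold, with (2) replaced by a threshold that depends on the problem but not on $\gamma$.

### 2.3 A degenerate vertex can trap the sampled controller

Write $\mathbf 1=(1,1,1)^{\mathsf T}$ and consider

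$$\min\ \tfrac12|x+\mathbf 1|^2\quad\text{subject to}\quad Gx\le0, \tag{4}$$

where $G$ has the nine rows

$$\begin{array}{lll}
A_1=(1,0,0),&B_1=(6,2,1),&C_1=(8,3,2),\\
A_2=(0,1,0),&B_2=(1,6,2),&C_2=(2,8,3),\\
A_3=(0,0,1),&B_3=(2,1,6),&C_3=(3,2,8).
\end{array}$$

The feasible set is the negative orthant. The minimizer $x_\gamma=-\mathbf 1$ lies in its interior and does not depend on $\gamma$. Along the continuous flow, $r$ decays exponentially, so the flow converges.

For every $\alpha\in(0,1)$ and all large $\gamma$, however, sampled DCC started near $(1,-1,-1)$ never becomes feasible. It eventually stays within $O(\alpha)$ of the origin (Theorem 3a). More precisely, there is an absolute constant $\Gamma$ such that, for $\alpha\le1/2$, global convergence on (4)

- holds if $\alpha(1+251\gamma)<2$;
- fails if $\alpha\gamma\ge4\Gamma$.

On this problem the sampling rate must therefore grow linearly with the stiffness.

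### 2.4 The dependence on conditioning is sharp

The trap can be reproduced with nine independent constraints. For every $\alpha\le1/2$, this gives a sign-constrained quadratic program with $\kappa=O(1/\alpha)$ on which (1) fails at a suitable stiffness (Theorem 3b). Thus, for quadratic costs with independent constraints, the worst-case damping threshold is $\Theta(1/\kappa)$.

## 3 Discussion

Under constraint independence, these results support evaluating DCC once per sample with an arbitrarily stiff barrier. The price of stiffness is a longer transient, and some such price is unavoidable. For $\sigma=(x+1)^2/2$, $g=x$ and $x_0=1$, the state remains positive as long as $(1-\alpha)^k>1/(2+\gamma)$. We do not know whether $\ln^2\gamma$ in (3) can be replaced by $\ln\gamma$.

Independence is sufficient but not necessary. Duplicating a constraint, for example, only changes its weight. Which degenerate vertices admit a trap remains open.

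We do not treat time-varying data, nonlinear equality constraints, or initial violations of the equality constraints. The simulations in [1] use time-varying data and Runge–Kutta integration, so our theorems neither certify nor contradict them.

## 4 Methods

### 4.1 Sample-and-hold model

Examples R1 and R3 of [1] use the plant $\dot x=\omega(u-x)$. For this plant, DCC with gain $K$ is $u=x+(K/\omega)\eta(x)$. Holding $u$ for a time $\delta t$ gives exactly (1), with

$$\alpha=K(1-e^{-\omega\,\delta t})/\omega .$$

If affine equality constraints are present and hold initially, the DCC step is the Newton step of $\rho$ restricted to their solution set. Hence (1) holds in coordinates on that set, and all our assumptions refer to the reduced problem.

### 4.2 Filtered multiplier

One overshoot can raise $\rho$ by an amount of order $\gamma\alpha^2$, so $\rho$ cannot serve as a Lyapunov function. We introduce, for the analysis only, a moving average of the multipliers predicted by the Newton steps. It identifies the part of each violation that is excess, and we charge that part at a moderate stiffness.

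The resulting function was suggested by the forward–backward envelope [10]. It is used in a dissipativity and small-gain argument in the tradition of [11, 12].

### 4.3 Construction of the trap

In (4), when only $A_j$ and $B_j$ are violated, the Newton step runs almost along their common null line. The flow would change direction after a distance of order $1/\gamma$. The sampled state travels a distance of order $\alpha$ and violates the next triple of constraints. It is then pulled back to the vertex, and the process repeats with the next index.

The design borrows from simplex cycling at degenerate vertices [13] and from the pinwheel configurations on which walks in triangulations cycle [14].

---

# Supplementary Information

## S1 System and problem class

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $z_\pm=\max(\pm z,0)$ componentwise. A subscript $k$ denotes evaluation at $x_k$. We set $\theta=1-\alpha$ and $S(x)=\{i:g_i(x)>0\}$. The matrix $G_S$ consists of the rows of $G$ indexed by $S$.

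**Assumption 1.** The cost $\sigma$ is of class $C^2$ on $\mathbb R^n$, with $I\preceq Q(x)\preceq\nu I$ for all $x$.

This assumption holds throughout. For quadratic costs it is understood after a linear change of coordinates.

**Definition 1 (Barrier-uniform step).** A step $\alpha\in(0,1)$ is *barrier-uniform* if (1) converges to $x_\gamma$ for all $x_0$ and all $\gamma>0$, and (3) holds with $c$ independent of $(\gamma,x_0)$ and $c_0$ independent of $\gamma$.

**Problem 1.** Find conditions under which barrier-uniform steps exist, and determine how large they can be.

## S2 Sampled DCC – overview

**Theorem 1 (Independent constraints).** If $G$ has full row rank, every positive $\alpha$ satisfying (2) is barrier-uniform. The constant $c$ depends only on $\alpha$, $\nu$ and the extreme singular values of $G$.

**Theorem 2 (Nondegenerate polytopes).** Let $P=\{x:g(x)\le0\}$ be nonempty and bounded. Suppose that at each $x\in P$ the rows of $G$ with $g_i(x)=0$ are linearly independent. Then there is $\alpha_0>0$, depending only on $\sigma$, $G$ and $b$, such that every $\alpha\in(0,\alpha_0)$ is barrier-uniform.

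**Theorem 3 (Trapping).** There is an absolute constant $\Gamma\ge1$ such that the following hold whenever $\alpha\in(0,1)$ and $\gamma\ge\Gamma/(\alpha\theta^2)$.

**(a)** For problem (4) there is an open cone of initial states, independent of $\alpha$ and $\gamma$ and containing $(1,-1,-1)$, from which

$$|x_k-x_\gamma|_\infty>1\ \text{ for all }k,\qquad |x_k|_\infty\le3\alpha/5\ \text{ for all large }k.$$

**(b)** There is a strongly convex quadratic program in $\mathbb R^9$, with constraints $z\le0$ and $\kappa=1+502\gamma$, on which (1) with stiffness $2\gamma$ fails to converge to the minimizer from an open set of initial states.

*Proof.* See Sections S3.3, S3.4 and S4, respectively.

For $\alpha\le1/2$, taking $\gamma=4\Gamma/\alpha$ in (b) gives $\kappa\le2009\,\Gamma/\alpha$. This is the sharpness statement of Section 2.4.

## S3 Convergence for every barrier stiffness

### S3.1 Dissipation inequality

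Define the predicted multiplier $\hat\lambda_k$, its moving average $\lambda_k$, and their difference $w_k$ by

$$\hat\lambda_k=\gamma D_k(g_k+G\eta_k),\qquad w_k=\hat\lambda_k-\lambda_k,\qquad \lambda_{k+1}=\lambda_k+\alpha w_k,\qquad\lambda_0=0 .$$

The Newton equation $R_k\eta_k=-r_k$ becomes

$$q_k+Q_k\eta_k+G^{\mathsf T}\hat\lambda_k=0. \tag{5}$$

Put $\xi_k=\gamma v_k-\lambda_k$. Since $v_k=D_kg_k$ and $g_{k+1}=g_k+\alpha G\eta_k$,

$$\xi_k=w_k-\gamma D_kG\eta_k,\qquad \xi_{k+1}=\theta\xi_k+\gamma\,(v_{k+1}-D_kg_{k+1}). \tag{6}$$

The last bracket is nonnegative, so $\xi_k\ge0$ for all $k$. Hence the *excess violation* $e_k=v_k-(\lambda_k)_+/\gamma$ satisfies

$$0\le e_k\le\min(v_k,\ \xi_k/\gamma). \tag{7}$$

**Definition 2 (Storage function).** Fix $\mu\in(0,\gamma]$ and put $\beta=1/\mu-1/\gamma$. For scalars with $\lambda\le\gamma z_+$, let

$$\psi(z,\lambda)=\frac\gamma2z_+^2-\frac{\gamma-\mu}{2}\Big(z_+-\frac{\lambda_+}{\gamma}\Big)^2=\lambda_+z-\frac{\lambda_+^2}{2\gamma}+\frac\mu2\Big(z_+-\frac{\lambda_+}{\gamma}\Big)^2. \tag{8}$$

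The two forms agree because $\lambda_+>0$ implies $z>0$. The first shows that $\psi\ge0$.

**Lemma 1 (One constraint).** Let $\lambda\le\gamma z_+$ and $y\in\mathbb R$. Put $\hat\lambda=\gamma(z+y)$ if $z>0$, and $\hat\lambda=0$ otherwise. With $w=\hat\lambda-\lambda$,

$$\psi(z+\alpha y,\lambda+\alpha w)-\psi(z,\lambda)\le\alpha\hat\lambda y+\alpha\beta w^2+\tfrac\mu2\alpha^2y^2 .$$

*Proof.* If $z\le0$, then $\lambda\le0$ and $\lambda+\alpha w=\theta\lambda\le0$. The left side equals $\frac\mu2(z+\alpha y)_+^2$, which is at most $\frac\mu2\alpha^2y^2$.

Let $z>0$. For $t\in[0,\alpha]$ put $z_t=z+ty$ and $\lambda_t=\lambda+tw$. Put $E=z-\lambda/\gamma\ge0$. Then

$$y=w/\gamma-E,\qquad z_t-\lambda_t/\gamma=(1-t)E,\qquad \hat\lambda=\gamma z_t+(1-t)\gamma y=\lambda_t+(1-t)w .$$

The function $\phi(t)=\psi(z_t,\lambda_t)-t\hat\lambda y$ is continuous and piecewise quadratic. It suffices to prove $\phi'\le\beta w^2$ on the interior of each of the following three intervals.

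1. *Where $\lambda_t>0$.* Here $z_t>0$, and
$$\phi'=(1-t)\big[(\gamma-\mu)E^2-\gamma y^2\big]=(1-t)\big[2wE-\mu E^2-w^2/\gamma\big]\le\beta w^2 .$$

2. *Where $\lambda_t\le0<z_t$.* Here $\psi=\frac\mu2z_t^2$, so
$$(1-t)\phi'=(\mu z_t-\hat\lambda)(\hat\lambda/\gamma-z_t).$$
This is negative if $\hat\lambda\le0$. Otherwise $0<\hat\lambda\le(1-t)w$. Maximizing over $z_t$ and using $\mu\beta\le1$, we bound the product by $\frac\mu4\beta^2\hat\lambda^2\le\beta(1-t)^2w^2$.

3. *Where $z_t\le0$.* Here $\psi=0$, $y<0$ and $\hat\lambda<0$, so $\phi'=-\hat\lambda y<0$. ∎

Now define

$$W_k=\sigma(x_k)+\sum_i\psi(g_{k,i},\lambda_{k,i})=\rho(x_k)-\tfrac{\gamma-\mu}{2}|e_k|^2,\qquad\rho^*=\rho(x_\gamma).$$

**Lemma 2 (Dissipation and duality gap).** For all $k$,

$$W_{k+1}-W_k\le-\alpha\Big(1-\frac\alpha2\big(\nu+\mu\|G\|^2\big)\Big)|\eta_k|^2+\alpha\beta|w_k|^2, \tag{9}$$

$$W_k-\rho^*\le\tfrac12\big|q_k+G^{\mathsf T}(\lambda_k)_+\big|^2+\tfrac\mu2|e_k|^2. \tag{10}$$

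*Proof.* Assumption 1 and (5) give

$$\sigma(x_{k+1})-\sigma(x_k)\le-\alpha|\eta_k|^2-\alpha\hat\lambda_k^{\mathsf T}G\eta_k+\tfrac\nu2\alpha^2|\eta_k|^2 .$$

Adding Lemma 1 for each constraint, with $y=(G\eta_k)_i$, yields (9).

For (10), put $m=(\lambda_k)_+$. The function $F=\sigma+m^{\mathsf T}g-|m|^2/(2\gamma)$ is $1$-strongly convex and satisfies $F\le\rho$. Hence

$$\rho^*\ge\min F\ge F(x_k)-\tfrac12|\nabla F(x_k)|^2 .$$

The second form in (8) gives $W_k=F(x_k)+\frac\mu2|e_k|^2$, and (10) follows. ∎

**Remark 1 (The classical estimate).** For $\mu=\gamma$ we have $W_k=\rho(x_k)$ and $\beta=0$, so (9) is the usual descent inequality. Strong convexity gives

$$\rho(x_k)-\rho^*\le\tfrac12|r_k|^2\le\tfrac12(\nu+\gamma\|G\|^2)^2|\eta_k|^2 .$$

Thus $\alpha(\nu+\gamma_0\|G\|^2)<2$ implies linear convergence, uniformly for $\gamma\le\gamma_0$.

### S3.2 Exponential convergence

Let $\bar\eta_k=\sum_{j<k}\alpha\theta^{k-1-j}|\eta_j|$.

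**Lemma 3 (Small gain).** Suppose that along an orbit of (1),

$$|w_k|\le\ell_1|\eta_k|+\ell_2a_k,\qquad a_k=\bar\eta_k+\theta^ka_0, \tag{11}$$

where $\ell_1,\ell_2>0$ and $a_0\ge0$. Put $\ell=\ell_1+\ell_2$ and assume

$$\alpha(\nu+2\ell^2\|G\|^2)<1. \tag{12}$$

Then $x_k\to x_\gamma$. If $\gamma\ge2$, then (3) holds with $c_0=c\,(|q_0|+|v_0|+a_0)$, where $c$ depends only on $\alpha,\nu,\ell_1,\ell_2$ and $\|G\|$.

*Proof.* **Convergence.** Choose $\mu=\min(\gamma,2\ell^2)$, so that $\beta\le1/(2\ell^2)$. Define

$$\varepsilon=\tfrac14\big(1-\alpha(\nu+2\ell^2\|G\|^2)\big),\qquad V_k=W_k-\rho^*+\Big(\frac{\ell_2}{2\ell}+\varepsilon\Big)a_k^2 .$$

Since $a_{k+1}=\theta a_k+\alpha|\eta_k|$, convexity of the square gives

$$a_{k+1}^2-a_k^2\le\alpha(|\eta_k|^2-a_k^2),\qquad |w_k|^2\le\ell\,(\ell_1|\eta_k|^2+\ell_2a_k^2).$$

Combining these with (9), we obtain

$$V_{k+1}-V_k\le-\alpha\varepsilon\,(|\eta_k|^2+a_k^2). \tag{13}$$

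The sequence $V_k$ is bounded below because $W_k\ge\min\sigma$. Therefore $\eta_k$, $a_k$ and $w_k$ tend to zero. Then $r_k=-R_k\eta_k\to0$, so $x_k\to x_\gamma$. By (6) and (7), also $e_k\to0$. Consequently $V_k$ decreases to zero.

**Rate.** Let $\gamma\ge2$ and $T=\lceil\alpha^{-1}\ln\gamma\rceil$, so that $\theta^T\le1/\gamma$. Fix $k\ge T$ and a constraint $i$.

- If $i$ is violated at all times $k-T,\dots,k$, then (6) gives
$$(\lambda_{k,i})_-\le\xi_{k,i}=\theta^T\xi_{k-T,i}\le\xi_{k-T,i}/\gamma .$$
- Otherwise $\hat\lambda_{j,i}=0$ at some time $j$ in this window, so $\lambda_{j,i}=-w_{j,i}$. Summing the later increments gives
$$|\lambda_{k,i}|\le2\sum_{l=k-T}^k|w_{l,i}| .$$

Squaring and summing over $i$, we get

$$|(\lambda_k)_-|^2\le|\xi_{k-T}/\gamma|^2+4(T+1)\sum_{l=k-T}^k|w_l|^2 .$$

Equations (5)–(7) also give, for all $l$,

$$|e_l|\le|\xi_l|/\gamma\le|w_l|+\|G\|\,|\eta_l|,$$

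$$q_k+G^{\mathsf T}(\lambda_k)_+=-Q_k\eta_k-G^{\mathsf T}w_k+G^{\mathsf T}(\lambda_k)_- .$$

Insert these relations into (10), then use (11) and (13). With constants depending only on the parameters listed in the lemma,

$$V_{k+1}\le V_k\le c_1T\sum_{l=k-T}^k(|\eta_l|^2+a_l^2)\le c_2T\,(V_{k-T}-V_{k+1}).$$

Every $T+1$ steps therefore multiply $V$ by at most $c_2T/(1+c_2T)$. It follows that $V_k\le3V_0\exp(-k/(c_3T^2))$ for all $k\ge0$. Using (13) again,

$$|x_k-x_\gamma|\le\alpha\sum_{l\ge k}\Big(\frac{V_l}{\alpha\varepsilon}\Big)^{1/2}\le c_4T^2V_0^{1/2}\exp\Big(-\frac{k}{2c_3T^2}\Big).$$

Finally, $T\le(\alpha^{-1}+2)\ln\gamma$, and (10) gives $V_0\le\frac12|q_0|^2+\ell^2|v_0|^2+a_0^2$. ∎

### S3.3 Independent constraints

It remains to verify (11). The following bound holds for every $G$.

**Lemma 4.** For all $k$,

$$|G^{\mathsf T}w_k|\le\nu|\eta_k|+(\nu-1)\bar\eta_k+\theta^k|q_0| .$$

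*Proof.* Put $\zeta_k=q_k+G^{\mathsf T}\lambda_k$. By (5), $G^{\mathsf T}w_k=-\zeta_k-Q_k\eta_k$. Let $\bar Q_k$ be the mean Hessian on the segment from $x_k$ to $x_{k+1}$. Then $q_{k+1}=q_k+\alpha\bar Q_k\eta_k$, and hence

$$\zeta_{k+1}=\theta\zeta_k+\alpha(\bar Q_k-Q_k)\eta_k .$$

The claim follows from $\zeta_0=q_0$ and $\|\bar Q_k-Q_k\|\le\nu-1$. ∎

*Proof of Theorem 1.* Let $s>0$ be the smallest singular value of $G$, so that $s|w_k|\le|G^{\mathsf T}w_k|$. Lemma 4 gives (11) with

$$\ell_1=\nu/s,\qquad\text{any }\ell_2>(\nu-1)/s,\qquad a_0=|q_0|/(s\ell_2).$$

Since $\kappa=\|G\|^2/s^2$, condition (2) implies (12) when $\ell_2$ is close enough to $(\nu-1)/s$. Apply Lemma 3. ∎

### S3.4 Nondegenerate polytopes

Assume the hypotheses of Theorem 2. In this subsection, numbered constants depend only on $\sigma$, $G$ and $b$. Hoffman's bound (Section S5) gives $\operatorname{dist}(x,P)\le c_1|v(x)|$. As $P$ is bounded, it follows that $|x|+|q(x)|\le c_2(1+|v(x)|)$.

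There is $\delta\in(0,1]$ such that

$$|v(x)|\le\delta\quad\Longrightarrow\quad\text{the rows in }J(x)=\{i:g_i(x)\ge-\delta\}\text{ are independent.} \tag{14}$$

Otherwise, letting $\delta\to0$ and passing to a subsequence would give a point of $P$ with dependent active rows.

**Lemma 5 (Approach to the polytope).** There are $\alpha_1>0$ and $\gamma_0\ge2$ with the following property. For every $\alpha\in(0,\alpha_1]$ and every $x_0$, the orbit is bounded uniformly in $\gamma\ge\gamma_0$, and $|v_k|\le\delta$ for all $k\ge k_0$, where $k_0$ does not depend on $\gamma\ge\gamma_0$.

*Proof.* Let $S=S(x)$, and let $G_S^{\dagger}$ be the Moore–Penrose inverse. Since $G_S^{\mathsf T}=G_S^{\mathsf T}G_SG_S^\dagger$,

$$\eta=-R^{-1}q-(I-R^{-1}Q)G_S^\dagger v_S .$$

We have $\|R^{-1}\|\le1$, and there are finitely many sets $S$. Thus $|\eta|\le c_3(1+|v|)$ for all $\gamma$.

The step $\eta$ minimizes the model

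$$h\mapsto q^{\mathsf T}h+\tfrac12h^{\mathsf T}Qh+\tfrac\gamma2|v+DGh|^2 .$$

Let $x+y$ be the point of $P$ nearest to $x$. Then $|y|\le c_1|v|$ and $v^{\mathsf T}Gy\le-|v|^2$. With $\tau=\min\{1,(c_1\|G\|)^{-2}\}$, this gives

$$|v+\tau DGy|^2\le(1-\tau)|v|^2 .$$

Comparing the model at $\eta$ and at $\tau y$ yields

$$|v+DG\eta|^2\le(1-\tau)|v|^2+c_4\gamma^{-1}(1+|v|^2).$$

Treating violated and satisfied constraints separately, we obtain

$$\begin{aligned}|v_{k+1}|^2&\le\theta|v_k|^2+\alpha|v_k+D_kG\eta_k|^2+\alpha^2|G\eta_k|^2\\&\le(1-\alpha\tau)|v_k|^2+c_5\alpha(\alpha+\gamma^{-1})(1+|v_k|^2).\end{aligned}$$

Choose $\alpha_1<1$ and $\gamma_0\ge2$ with $c_5(\alpha_1+\gamma_0^{-1})\le\tau\delta^2/4$. Then

$$|v_{k+1}|^2-\delta^2/2\le(1-\alpha\tau/2)\,(|v_k|^2-\delta^2/2),$$

which proves both assertions. ∎

*Proof of Theorem 2.* Let $\alpha\le\alpha_1$ and $\gamma\ge\gamma_0$. Restart the time index at $k_0$, with $\lambda_0=0$. Then $|v_k|\le\delta$ for all $k$, so $q_k$ and $\eta_k$ are bounded by constants of the problem.

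Let $s>0$ be the least singular value among all independent sets of rows of $G$. The vector $\hat\lambda_k$ is supported in $J(x_k)$. By (5) and (14), $|\hat\lambda_k|\le\Lambda$ for a constant $\Lambda>0$ depending only on the problem. By averaging, $|\lambda_k|\le\Lambda$ as well.

Consider $i\notin J=J(x_k)$, so that $w_{k,i}=-\lambda_{k,i}$. If $i$ has not been violated since the restart, this is zero. Otherwise let $j<k$ be the last time it was violated. Then

$$|\lambda_{k,i}|\le\Lambda\theta^{k-1-j},\qquad\delta<g_{j,i}-g_{k,i}\le\alpha\sum_{l=j}^{k-1}|(G\eta_l)_i| .$$

Since $\theta^{k-1-j}\le\theta^{k-1-l}$ for $l\ge j$, it follows that

$$|w_{k,i}|\le\frac\Lambda\delta\sum_{l<k}\alpha\theta^{k-1-l}|(G\eta_l)_i| .$$

The triangle inequality now gives $|(w_k)_{J^c}|\le(\Lambda\|G\|/\delta)\,\bar\eta_k$. For the remaining components, (14) gives

$$s\,|(w_k)_J|\le|G^{\mathsf T}w_k|+\|G\|\,|(w_k)_{J^c}| .$$

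Together with Lemma 4, this proves (11) with $\ell_1$, $\ell_2$ and $a_0$ independent of $\alpha$, $\gamma$ and the initial state.

Choose $\alpha_0\le\alpha_1$ so small that it satisfies (12) and $\alpha_0(\nu+\gamma_0\|G\|^2)<2$. Lemma 3 covers $\gamma\ge\gamma_0$, and by Lemma 5 the first $k_0$ steps only change $c_0$. Remark 1 covers $\gamma\le\gamma_0$. ∎

## S4 Trapping example – extended description

### S4.1 Newton targets

Let $G$ be the matrix of problem (4). The matrix $G^{\mathsf T}G$ has positive entries and constant row sum $1+9^2+13^2=251$. Hence $\|G\|^2=251$, and Remark 1 gives the convergence statement of Section 2.3.

In the variable $Z=\gamma Gx$, iteration (1) reads

$$Z_{k+1}=\theta Z_k+\alpha Y_{S(Z_k)},\qquad Y_S=GX_S,\qquad X_S=-(\gamma^{-1}I+G_S^{\mathsf T}G_S)^{-1}\mathbf 1, \tag{15}$$

where $S(Z)$ is the set of positive entries of $Z$. We label entries by the corresponding rows and put

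$$\mathcal E_j=\{A_j,B_j\},\qquad\mathcal T_j=\{A_j,B_j,C_j\}.$$

The recursion commutes with the cyclic shift $j\mapsto j+1$ modulo $3$. The following products of rows with vectors contain the arithmetic we need.

| vector | $A_1$ | $B_1$ | $C_1$ | $A_2$ | $B_2$ | $C_2$ | $A_3$ | $B_3$ | $C_3$ |
|---|---|---|---|---|---|---|---|---|---|
| $d=(1,-2,0)$ | 1 | 2 | 2 | −2 | −11 | −14 | 0 | 0 | −1 |
| $(1,-1,-3)$ | 1 | 1 | −1 | −1 | −11 | −15 | −3 | −17 | −23 |
| $(8,-22,-1)$ | 8 | 3 | −4 | −22 | −126 | −163 | −1 | −12 | −28 |
| $(1,-1,-1)$ | 1 | 3 | 3 | −1 | −7 | −9 | −1 | −5 | −7 |

**Lemma 6 (Targets).** There are absolute constants $L,\epsilon,\gamma_1>0$ such that the following hold for $\gamma\ge\gamma_1$.

1. $Y_{\mathcal T_1}$ is positive on $\mathcal E_1$ and negative elsewhere.
2. If $\mathcal T_1\subseteq S\subseteq\mathcal T_1\cup\mathcal E_3$, then $|Y_S|_\infty\le L$ and $Y_S(B_3)\le-\epsilon$. If also $B_3\notin S$, then $Y_S(A_3)\le-\epsilon$.
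3. $|Y_{\mathcal E_3}-\frac\gamma5Gd|_\infty\le L$.

*Proof.* The rows in $\mathcal T_1$ have determinant $1$. For $S\supseteq\mathcal T_1$, the vector $X_S$ therefore tends to $X_S^\infty=-(G_S^{\mathsf T}G_S)^{-1}\mathbf 1$ as $\gamma\to\infty$. The table and the identities

$$A_1+B_1-C_1=-\mathbf 1^{\mathsf T},\qquad 8A_1+3B_1-4C_1-A_3=-6\cdot\mathbf 1^{\mathsf T}$$

show that

$$X^\infty_{\mathcal T_1}=(1,-1,-3),\qquad X^\infty_{\mathcal T_1\cup\{A_3\}}=\tfrac16(8,-22,-1).$$

This gives the required signs for these two sets. By the Sherman–Morrison formula, adding $B_3$ to either set $S$ divides $B_3X^\infty_S$ by $1+B_3(G_S^{\mathsf T}G_S)^{-1}B_3^{\mathsf T}>0$. Its sign is preserved, which proves the first two claims.

The kernel of $G_{\mathcal E_3}$ is spanned by $d$, and the projection of $-\mathbf 1$ onto it is $d/5$. Hence $X_{\mathcal E_3}=\gamma d/5+O(1)$, which proves the third claim. ∎

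### S4.2 Return to the vertex

Put

$$\chi=\frac{\epsilon}{16L+\epsilon},\qquad\Gamma=\max\{1,\gamma_1,80L/\chi^2\},\qquad N=\frac{\alpha\gamma}{5}.$$

The hypothesis of Theorem 3 implies $\gamma\ge\gamma_1$ and

$$N\theta^2\chi^2\ge16L. \tag{16}$$

**Lemma 7 (One third of a turn).** Suppose that $S(Z)=\mathcal E_3$ and $|Z|_\infty\le16L$. After finitely many steps, (15) reaches a state $Z'$ with $S(Z')=\mathcal E_1$ and $|Z'|_\infty\le16L$. Every intermediate state is positive on $\mathcal T_1$, and its $A$-entries have modulus at most $3N$.

*Proof.* **Overshoot.** Call the next state $Z_0$, and write $Z_k=\theta^kN\,Gd+U_k$. By Lemma 6(3), $|U_0|_\infty\le16L$. Consider the condition

$$\mathcal T_1\subseteq S(Z_j)\subseteq\mathcal T_1\cup\mathcal E_3. \tag{17}$$

If it holds for all $j<k$, then Lemma 6(2) gives

$$|U_k|_\infty\le16L\theta^k+L(1-\theta^k)\le16L. \tag{18}$$

Let $k_1$ be the least positive integer with $\theta^{k_1}\le\chi$. Then $\theta^{k_1}>\theta\chi$, so (16) gives $\theta^kN>16L$ for $k\le2k_1$. The seven nonzero entries of $Gd$ have modulus at least $1$, and they are positive exactly on $\mathcal T_1$. By induction, (17) and (18) hold up to and including time $2k_1$.

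**Release of the old pair.** The vector $Gd$ vanishes on $\mathcal E_3$. For $k_1\le k\le2k_1$, Lemma 6(2) gives

$$Z_k(B_3)\le16L\theta^k-\epsilon(1-\theta^k)\le0 .$$

Thus $B_3$ is not violated during this period, and the $A_3$-entry of the target is at most $-\epsilon$. Since $Z_{k_1}(A_3)\le16L$, the same estimate gives $Z_{2k_1}(A_3)\le0$. Hence $S(Z_{2k_1})=\mathcal T_1$.

**Return.** The state now moves toward $Y_{\mathcal T_1}$. By Lemma 6(1), the only possible change of $S$ is the removal of $C_1$, and this occurs at a finite time $k$. At that time $S(Z_k)=\mathcal E_1$, and (18) is still valid.

Since $Z_k(C_1)\le0$ and $N\ge16L$,

$$2\theta^kN\le|U_k|_\infty\le\theta^kN+L .$$

Therefore $\theta^kN\le L$ and $|U_k|_\infty\le2L$. As $|Gd|_\infty=14$, we get $|Z_k|_\infty\le16L$.

Throughout, the $A$-entries are bounded in modulus by $2N+16L\le3N$. ∎

*Proof of Theorem 3(a).* Consider the open cone on which $Z$ is positive on $\mathcal T_1$, is negative elsewhere, and satisfies $|Z|_\infty<15Z(C_1)$. Its preimage under $x\mapsto\gamma Gx$ does not depend on $\gamma$, and by the table it contains $(1,-1,-1)$.

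From $Z_0$ in this cone,

$$Z_k=\theta^kZ_0+(1-\theta^k)Y_{\mathcal T_1}$$

up to the first time that $Z_k(C_1)\le0$. At that time $S(Z_k)=\mathcal E_1$ and $\theta^kZ_0(C_1)\le L$, so $|Z_k|_\infty\le16L$.

Lemma 7 and its cyclic shifts now apply indefinitely. The coordinates of $x_k$ are the $A$-entries of $Z_k$ divided by $\gamma$. One of them is positive at every time, so $|x_k+\mathbf 1|_\infty>1$. After the initial phase, $|x_k|_\infty\le3N/\gamma=3\alpha/5$. ∎

### S4.3 Transfer to independent constraints

*Proof of Theorem 3(b).* Put $M=GG^{\mathsf T}+(2\gamma)^{-1}I$ and consider

$$\min_{z\in\mathbb R^9}\ \tfrac12(z+G\mathbf 1)^{\mathsf T}M^{-1}(z+G\mathbf 1)\quad\text{subject to}\quad z\le0 .$$

Here $\kappa$ is the condition number of $M$, which is $1+502\gamma$. The minimizer of the augmented cost is $-G\mathbf 1<0$.

Let $D_S$ mark the violated set $S$. At stiffness $2\gamma$, the full Newton step leads to the unique solution $z_S$ of

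$$z_S+G\mathbf 1+2\gamma MD_Sz_S=0 .$$

Using $2D_S(I+D_S)^{-1}=D_S$, substitution shows that

$$\gamma z_S=(I+D_S)^{-1}Y_S .$$

Thus $Z=\gamma z$ obeys (15), with the entries of $Y_S$ in $S$ halved. Since $Gd$ vanishes on $\mathcal E_3$, these targets still satisfy Lemma 6, with $\epsilon/2$ in place of $\epsilon$.

Lemma 7 and the argument for the initial cone used no other property of the targets. Define $\Gamma$ with this smaller margin. Then every orbit from the open cone in $\mathbb R^9$ has a positive entry at all times, and so it cannot converge to $-G\mathbf 1$. ∎

### S4.4 Remarks on the example

**Remark 2 (Bounded feasible set).** Adding the constraints $x\ge-2\cdot\mathbf 1$ to (4) does not affect the trapped orbits that start sufficiently close to the origin. The feasible set is then a cube, so the independence assumption in Theorem 2 cannot be dropped.

**Remark 3 (No redundant constraints).** The rows $B_j$ and $C_j$ are redundant in (4), but redundancy is not needed for failure. Add a variable $t$ with cost $t^2/2$, and replace $A_j$ by $(A_j,0)$. Replace each other row $a$ by the pair

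$$(a,\pm h_a)/\sqrt2,\qquad h_a^2=(a\mathbf 1)^2-|a|^2 .$$

The fifteen normals lie on distinct extreme rays of the circular cone $\{(a,h):|(a,h)|\le a\mathbf 1\}$, so no constraint is redundant. On $t=0$, the two members of each pair are violated together and their cross terms cancel. This hyperplane is therefore invariant and carries exactly the trapped iteration of (4).

## S5 Background material

**Theorem 4 (Hoffman [15]).** If $P=\{x:Gx\le b\}$ is nonempty, there is a constant $c>0$ such that $\operatorname{dist}(x,P)\le c\,|(Gx-b)_+|$ for all $x$.
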